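# How Much Can Behind-the-Meter Storage Harm Consumers? Exact Limits under Profit Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of consumer-owned energy resources on the customers of a profit-regulated utility is considered in the model of Jia and Tong, which has linear demand, linear hourly prices, and net metering. They observed that such resources may reduce consumer surplus. Here the possible losses are determined exactly.

It is shown that the Pareto front of consumer surplus and retail profit crosses the front without integration at most once. Its portion below that front is characterized by one differential inequality. Every curve satisfying the inequality is a uniform limit of fronts produced by battery fleets, either with thermostatic loads over a long horizon or with 24 periods and a diagonal demand matrix.

Measure surplus from zero consumption, and suppose that the regulated profit is attainable both before and after integration. Then storage destroys at most a fraction $1/e$ of consumer surplus, and renewables at most $1/4$. Both constants are sharp. If operating costs may vary by hour, the storage bound is sharp however large the wholesale value of the fleet is. An example also shows that the Jia–Tong condition for small storage to reduce profit is insufficient, whatever constant it uses.

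## I. Introduction

A household that installs a battery acquires an option. At a fixed tariff the option cannot hurt, because the battery can stay idle.

The tariff of a regulated utility, however, is not fixed. Network costs are recovered through markups on energy, and a battery moves purchases away from the hours with the largest markups. The utility must then raise its prices, which brings further batteries into operation. An option that is valuable to each consumer can thus be costly to all of them.

### A. The Consumer Loss Question

Jia and Tong [1] studied this effect through the Pareto front of consumer surplus (CS) and retail profit (RP). They examined the two ends of the front. At the zero-profit end, decentralized integration adds the wholesale value of the resource to CS. At the other end, they argued that maximum profit falls; for storage, they assumed small capacity and a condition on arbitrage values. It follows that the fronts with and without integration intersect, so that consumers lose at some levels of regulated profit.

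This argument leaves open how large the loss can be, how often the fronts can cross, and whether a sufficiently valuable resource protects consumers. We answer these questions by finding every shape that the loss can take.

### B. Related work

*1) Retail tariffs with distributed resources:* The front without integration was derived in [2]. Closest to our question, after [1], is the work of Munoz-Alvarez, Garcia-Franco and Tong [3]. They showed that an optimal connection charge removes the loss, and they estimated the loss numerically when that charge is fixed. That bypass of a regulated firm can be inefficient is classical [4], [5]. We know of no earlier sharp bound on the consumer loss in the model of [1].

*2) Welfare bounds for storage:* A store that moves wholesale prices can reduce consumer surplus [6]. For a profit-maximizing battery facing linear wholesale price functions, a tight price of anarchy of $4/3$ was obtained in [7] and generalized in [8]. There the inefficiency comes from the market power of the battery. Here batteries take prices as given, and the inefficiency comes from the utility's revenue requirement.

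*3) Worst-case methods:* Reducing all instances to a simplest family follows Roughgarden [9], and quantifying a comparative-statics paradox is in the spirit of [10]. Our extremal examples use equal-revenue demand curves. These are a standard device [11], and they also yield the constant $1/e$ in the hold-up problem of [12].

### C. Summary of results and notations

Theorem 1 proves single crossing and characterizes the part of the front on which consumers lose. Theorem 3 shows that the batteries of [1] approximate every curve in this characterization. Theorems 2 and 4 give the following exact infima, over all instances in which the regulated profit is attainable with and without the resource.

| Consumer-owned resource | CS relative to no integration | CS relative to utility ownership |
|---|---|---|
| Renewables | $3/4$ | $2/3$ |
| Storage | $1-1/e$ | $0$ |

The examples for the last entry use hour-dependent operating costs, which the formulation of [1] permits. Theorem 5 is a counterexample to Theorem 4(2) of [1].

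We write $x^+=\max\{x,0\}$, $\mathbf e_i$ for a coordinate vector, and $|\cdot|$ for the Euclidean norm.

## II. System Model

### A. Prices and Demand

There are $N$ periods. The utility posts a price vector $\pi$ and buys at the expected wholesale price $\lambda$. Expected consumption is $d(\pi)=b-G\pi$, where $G$ is symmetric positive definite. It vanishes at the cut-off price $\tilde\pi=G^{-1}b\ne\lambda$. Put
$$m=\pi-\lambda,\qquad a=\tilde\pi-\lambda,\qquad \|m\|^2=m^{T}Gm,$$
and choose the unit of money so that $\|a\|=1$. As in [1], sign constraints on demand are not imposed in the optimization. Our examples do not depend on this.

In the thermostatic model of [1], a home with temperature vector $y$ consumes a fixed vector minus $Dy/\beta$. Here $D$ has ones on the diagonal and $-(1-\alpha)$ just below it, with $\alpha\in(0,1)$. Minimizing the bill plus the discomfort $\mu|y-y^*|^2$ gives $y=y^*+D^T\pi/(2\mu\beta)$. Identical homes therefore have
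$$G=\gamma DD^T. \tag{1}$$
Any $\gamma>0$ and any $b$ can be obtained by choosing $\mu$ and the outdoor temperatures.

### B. Resources Behind the Meter

A battery has charging and discharging vectors $r^+$ and $r^-$, subject to
$$B_{i+1}=\kappa(B_i+\tau r_i^+-r_i^-/\rho),\qquad B_1=B_{N+1}=0,$$
$$0\le B_i\le C,\qquad 0\le r_i^+\le r^{\rm u},\qquad 0\le r_i^-\le r^{\rm d},$$
where $\kappa,\tau,\rho\in(0,1)$. Its owner maximizes
$$\pi^T(r^--r^+)-\psi_+^Tr^+-\psi_-^Tr^-,$$
where $\psi_\pm\ge0$ are vectors of operating costs. Capital costs are sunk.

Let $Q(\pi)$ be the sum of the optimal values over a fleet. Then $Q$ is convex and nonnegative, and $\partial Q(\pi)$ is the set of optimal net injections. We call any convex $Q:\mathbb R^N\to[0,\infty)$ a *resource*. This also covers mixtures of batteries and curtailable generators. The *wholesale value* of the resource is $v=Q(\lambda)$.

### C. Consumer Surplus and Retail Profit

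Under decentralized integration, CS and RP are
$$U(m)=\tfrac12\|a-m\|^2+Q(\lambda+m),\qquad R(m)=\max_{x\in\partial Q(\lambda+m)}m^T\big(G(a-m)-x\big).$$
Ties are resolved in favor of the utility. The function $U$ differs from the CS of [1] by a constant, chosen so that consuming nothing and owning nothing gives zero surplus.

Net demands are the negatives of the subgradients of $U$. Hence
$$R(m)=\inf_{0<h\le1}\frac{U((1-h)m)-U(m)}{h}, \tag{2}$$
and the infimum is the limit as $h\downarrow0$. In particular, $R$ is upper semicontinuous. If $R(m)\ge0$, then $U(m)\le U(0)$, so
$$\|m\|\le1+\sqrt{2U(0)}. \tag{3}$$
The maxima below are therefore attained. A *market* is a choice of $(N,G,b,\lambda,Q)$ whose maximum profit $\Pi=\max R$ is positive.

## III. The Pareto Front and Its Characterization

A utility with regulated profit $\Delta\in(0,\Pi]$ delivers the surplus
$$V(\Delta)=\max\{U(m):R(m)\ge\Delta\}.$$
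We describe the Pareto front by
$$F(u)=\max\big(\{R(m):U(m)\ge u\}\cup\{0\}\big),\qquad u\ge0.$$
Thus $F(0)=\Pi$, and $F(u)\ge\Delta$ if and only if $V(\Delta)\ge u$.

### A. Two Benchmarks

For $0<\Delta\le P$, let
$$T(P,\Delta)=\sqrt P-\sqrt{P-\Delta}.$$
This is the smaller root of $t(2\sqrt P-t)=\Delta$, and it is at most $\sqrt\Delta$.

Without integration, $R(m)=\frac14-\|m-a/2\|^2$. For $\Delta\le\frac14$ the optimal markup is $t_0a$, where $t_0=T(\frac14,\Delta)$. The surplus is
$$V_0(\Delta)=\tfrac12(1-t_0)^2=\tfrac12-\tfrac12t_0^2-\Delta.$$
This is the outcome in [1] for a utility that maximizes $R+\eta U$, where $t_0=(1-\eta)/(2-\eta)$. We use $\eta$ as a label for $\Delta$. It satisfies
$$1-\eta=\frac{t_0^2}{\Delta}=\frac{\Delta}{2V_0(\Delta)}. \tag{4}$$
The front $F_0$ without integration equals $\frac14$ on $[0,\frac18]$, equals $\sqrt{2u}-2u$ on $[\frac18,\frac12]$, and vanishes afterwards. On $(\frac18,\frac12)$,
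$$F_0(1+F_0')=(1-\sqrt{2u})^2,\qquad \frac{d}{du}\ln(1-\sqrt{2u})=-\frac1{F_0}. \tag{5}$$

Under centralized integration, the utility adds $v$ to its profit and demand is unchanged. The surplus is then
$$V_c(\Delta)=\tfrac12\Big(\tfrac12+\sqrt{\tfrac14+v-\Delta}\Big)^2. \tag{6}$$

### B. A Constraint on Every Front

Fix a direction $\hat m$ with $\|\hat m\|=1$. Put $\phi(s)=U(s\hat m)$, and let $n(s)$ be minus the left derivative of $\phi$. For $s\ge0$,
$$R(s\hat m)=s\,n(s),\qquad \phi(s)\ge\tfrac12(1-s)^2,\qquad n(s)+s\ \text{ is nonincreasing}. \tag{7}$$
These facts follow from (2), from $Q\ge0$, and from the convexity of $\phi(s)-s^2/2$, respectively.

**Lemma 1.** *In every market, $F$ is nonincreasing and 1-Lipschitz, and it is positive exactly on $[0,U(0))$. For almost every $u<\frac12$ with $F(u)<\Pi$,*
$$F(u)(1+F'(u))\ge\Theta(u)^2,\qquad\text{where}\quad \Theta(u)=\sup_{u\le z<1/2}(1-\sqrt{2z})\exp\int_u^z\frac1F. \tag{8}$$

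*Proof:* Let $m=t\hat m$, with $t=\|m\|$, have positive profit. By (7), $\phi$ is strictly decreasing on $[0,t]$, and for $0\le s\le t$,
$$\phi(s)-\phi(t)\ge(t-s)n(t),\qquad R(s\hat m)\ge R(m)-(t-s)(n(t)-s). \tag{9}$$
Shrinking $m$ to zero therefore raises CS continuously to $U(0)$, and the profit lost never exceeds the CS gained. This proves the first assertion.

Now let $m$ attain $u=V(\Delta)<\frac12$. Then $R(s\hat m)<\Delta$ for all $s<t$. Letting $s\uparrow t$ in (9) gives $R(m)=\Delta$. The same inequality then forces $n(t)>s$ for all $s<t$. Hence $t\le n(t)$, that is, $t^2\le\Delta$.

With $h=\phi(s)-u$, (9) gives $F(u+h)\ge\Delta-h(1-s/n(t))$. If $F(u)=\Delta$ and $F'(u)$ exists, letting $s\uparrow t$ yields
$$F(u)(1+F'(u))\ge t^2. \tag{10}$$

For $z\in[u,\frac12)$, choose $s\in(0,t]$ with $\phi(s)=z$. By (7), $s\ge1-\sqrt{2z}$. Since $\sigma n(\sigma)\le F(\phi(\sigma))$ for each $\sigma$,
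$$\int_u^z\frac1F=\int_s^t\frac{n(\sigma)}{F(\phi(\sigma))}\,d\sigma\le\ln\frac ts.$$
We conclude that
$$\Theta(V(\Delta))^2\le t^2\le\Delta. \tag{11}$$

Finally, take any $u<\frac12$ at which $F$ is differentiable and $\Delta:=F(u)<\Pi$. If $V(\Delta)=u$, then (10) and (11) give (8). Otherwise $F$ is constant on $[u,V(\Delta)]$, so $F'(u)=0$. Every $\Delta'\in(\Delta,\Pi]$ has $V(\Delta')<u$, and $\Theta$ is nonincreasing. Thus $\Theta(u)^2\le\Delta'$ by (11). Letting $\Delta'\downarrow\Delta$ gives (8). ∎

### C. The Possible Loss Fronts

Call $\min\{F,F_0\}$ the *loss front* of a market. It records the consumer loss at every level of regulated profit.

A *canonical market* has $N=G=a=1$ and
$$Q(\lambda+t)=\int_0^{t^+}w(s)\,ds,$$
where $w:(0,\infty)\to[0,1]$ is nondecreasing and left-continuous, with $w(0+)<1$. Consumers supply themselves $w(t)$ at a markup $t>0$, and the profit is $t(1-t-w(t))$. Denote the front of this market by $F_w$.

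**Theorem 1 (Characterization of loss fronts).** *In every market, $(F_0-F)^+$ is nonincreasing. Hence there is a $u_c\in[0,\frac12]$ such that $F<F_0$ on $[0,u_c)$ and $F\ge F_0$ on $[u_c,\infty)$.*

*Moreover, the following are equivalent for a function $f:[0,\infty)\to[0,\infty)$.*

1. *$f$ is the loss front of some market.*
2. *$f$ is Lipschitz, nonincreasing, at most $F_0$, and positive on $[0,\frac12)$, and for almost every $u<\frac12$ with $f(u)<f(0)$,*
$$f(u)(1+f'(u))\ \ge\ (1-\sqrt{2u})^2\exp\left(2\int_u^{1/2}\Big(\frac1f-\frac1{F_0}\Big)\right). \tag{12}$$
3. *$f=F_w$ for some canonical market.*

*Proof:* For the first assertion, it suffices to show that $F'\ge F_0'$ almost everywhere on $\{F<F_0\}$. Where $F=\Pi$, we have $F'=0\ge F_0'$ almost everywhere. Elsewhere on this set, (8) gives
$$\tfrac14>F\ge F(1+F')\ge(1-\sqrt{2u})^2.$$
So $u>\frac18$, and comparison with (5) gives $F'\ge F_0'$.

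*1 implies 2.* By Lemma 1, only (12) needs proof. Let $f(u)<f(0)$. If $u>u_c$, then $u>\frac18$ and (12) is the equality in (5). For almost every such $u<u_c$, we have just seen that $u>\frac18$. By (5), the square root of the right side of (12) then equals
$$\lim_{z\uparrow u_c}(1-\sqrt{2z})\exp\int_u^z\frac1F.$$
This is at most $\Theta(u)$, so (8) applies.

*2 implies 3.* Let $u_*$ be the largest $u$ with $f(u)=f(0)$, and let $\theta(u)$ be the square root of the right side of (12). Almost everywhere on $(u_*,\frac12)$,
$$(1-\sqrt{2u})^2\le\theta^2\le f\le\tfrac14.$$
Hence $u_*\ge\frac18$, and $\theta$ is finite on $[u_*,\frac12)$ and tends to zero at $\frac12$. By (5), $\theta'=-\theta/f$. So $\theta$ is a decreasing bijection from $[u_*,\frac12)$ to $(0,\theta(u_*)]$.

The locally Lipschitz function $\Gamma=\theta+f/\theta$ satisfies
$$\Gamma'=\frac{f(1+f')-\theta^2}{f\theta}\ge0\quad\text{almost everywhere}.$$
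Also $\Gamma\le\theta+\sqrt{2u}$, and the right side tends to $1$ as $u\uparrow\frac12$. Thus $0<\Gamma\le1$. Define $w(\theta(u))=1-\Gamma(u)$, and put $w(t)=1$ for $t>\theta(u_*)$. This defines a canonical market.

In that market, $U'(\theta(u))=-f(u)/\theta(u)=1/\theta'(u)$ and $U(0)=\frac12$. Therefore $U(\theta(u))=u$ and $R(\theta(u))=f(u)$. No other markup has positive profit, so $F_w=f$.

*3 implies 1.* We must show that $F_w\le F_0$. If $R(t)=\Delta>0$, then $t(1-t)\ge\Delta$, so $\Delta\le\frac14$ and $t\ge t_0$. Since $\int_0^tw\le tw(t)$,
$$U(t)\le\tfrac12-\tfrac12t^2-\Delta\le V_0(\Delta).\qquad∎$$

The attainable profit levels at which consumers lose thus form an upper interval, for resources of any size. The horizon and the substitution of demand across hours produce no pattern of loss that is absent from one-period markets.

## IV. Renewable Integration

Renewables provide the comparison for storage. As in [1], consumers inject a fixed expected output $\bar x\ge0$, so that $Q(\pi)=\pi^T\bar x$. This function is negative at some prices, and we treat it directly. Assume $\lambda\ge0$. Then $v=\lambda^T\bar x\ge0$, and any spillage by the utility can only lower the benchmark (6).

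**Theorem 2 (Worst-case loss from renewables).** *If $0<\Delta\le\min\{\Pi,\frac14\}$, then*
$$\frac{V_0(\Delta)-V(\Delta)}{V_0(\Delta)}\le\eta(1-\eta)\le\frac14,\qquad \frac{V(\Delta)}{V_c(\Delta)}\ge\frac23.$$
*The bound $\eta(1-\eta)$ is sharp for every $\Delta$, and the constant $2/3$ is sharp.*

*Proof:* Put $a'=a-G^{-1}\bar x$. Then
$$R(m)=m^TGa'-\|m\|^2,\qquad \Pi=\tfrac14\|a'\|^2,\qquad U+R=\tfrac12+v-\tfrac12\|m\|^2.$$
The shortest markup earning $\Delta$ has norm $T(\Pi,\Delta)$. Therefore
$$V(\Delta)=\tfrac12+v-\Delta-\tfrac12T(\Pi,\Delta)^2\ge\tfrac12+v-\tfrac32\Delta. \tag{13}$$
By (4), the loss is at most $(\Delta-t_0^2)/2=\eta(1-\eta)V_0(\Delta)$.

Put $y=\frac14+v-\Delta$. Since $\Delta\le\frac14$, (13) gives $2V\ge\frac14+2y$. By the Cauchy–Schwarz inequality,
$$2V_c=(\tfrac12+\sqrt y)^2\le\tfrac32(\tfrac14+2y).$$

For sharpness, take $N=G=a=1$ and $\bar x=1-2\sqrt\Delta$. Then $\Pi=\Delta$, and (13) is an equality. Letting $\lambda\downarrow0$ approaches the first bound. Taking $\lambda=1/(16\bar x)$ and letting $\Delta\uparrow\frac14$ gives $V\to\frac3{16}$ and $V_c\to\frac9{32}$. Net demand is positive in these examples, and nothing is spilled in the second. ∎

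## V. Storage Integration

### A. General characteristics and intuitions

A solar panel produces at every price. Storage can do more harm because it responds to the markup. A battery may be idle at wholesale prices and begin to run just below the markup that the utility needs. Its owner then gains almost nothing at the old tariff, while the utility loses the markup on every displaced unit.

For example, take $\Delta=36/169$, so that $t_0=4/13$ and $V_0=81/338$. In a canonical market, let $w$ jump from $0$ to $1/13$ just below $t_0$. The utility must raise its markup to $6/13$, and CS falls to about $53/338$. The loss exceeds one third, which is already beyond the limit for renewables.

The worst fleet staggers its thresholds so that successive increases of the markup bring no additional profit. To build it, we must account for the energy used in charging and for the utility's freedom to reprice every hour. We concentrate demand in one peak period and make it expensive, in lost surplus, to alter the average off-peak price.

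### B. Analysis of the Fronts Produced by Batteries

**Lemma 2.** *Let $U_\infty$ and $F_\infty$ belong to a market with $N=G=a=1$, and put $L=2+\sqrt{2U_\infty(0)}$. Consider a sequence of markets, each having a period $p$ with $(G^{-1})_{pp}=1$, such that*
$$U_j(m)=U_\infty(m_p)+\tfrac12(\|m\|^2-m_p^2)+o(1) \tag{14}$$
*uniformly on $\|m\|\le L$. Then $F_j\to F_\infty$ uniformly.*

*Proof:* The fronts are monotone and vanish outside a common bounded interval, and $F_\infty$ is continuous. Pointwise convergence therefore suffices. Note that $|m_p|\le\|m\|$, with equality for multiples of $G^{-1}\mathbf e_p$.

Suppose that $F_j(u)\to y>0$ along a subsequence, with maximizers $m^j$. By (3), we may assume that $\|m^j\|\le L$, that $m^j_p\to t$, and that $\|m^j\|^2-(m_p^j)^2\to\zeta\ge0$. Then $U_\infty(t)\ge u-\zeta/2$. By (2) and (14), for every $h\in(0,1]$,
$$y\le\frac{U_\infty((1-h)t)-U_\infty(t)}h-\Big(1-\frac h2\Big)\zeta.$$
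Hence $R_\infty(t)\ge y+\zeta$. Since $F_\infty$ is nonincreasing and 1-Lipschitz, $F_\infty(u)\ge y$.

Conversely, let $t$ attain $F_\infty(u)>0$, and fix $h\in(0,1)$. Put
$$m=tG^{-1}\mathbf e_p,\qquad m'=(1-h)m. \tag{15}$$
By the subgradient inequality, every consumer best response to $m'$ yields a profit of at least
$$\frac{1-h}{h}\big(U_j(m')-U_j(m)\big).$$
By (2) and (14), the limit of this expression is at least $(1-h)F_\infty(u)$. Also $\lim U_j(m')\ge u+hF_\infty(u)>u$. Letting $h\downarrow0$ completes the proof. ∎

**Theorem 3 (Batteries approximate every loss front).** *Let $f$ satisfy the equivalent conditions of Theorem 1. Fix $v\ge0$, $\varepsilon>0$, and $\tau,\rho\in(0,1)$. There is a market whose resource is a finite fleet of batteries with efficiencies $\tau,\rho$, such that*
$$Q(\lambda)=v,\qquad \sup_u|F(u)-f(u)|\le\varepsilon.$$
*The market can be chosen in either of two forms:*

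- *(T) demand is thermostatic with any prescribed $\alpha$, $N$ is large, and $\kappa$ is close to one;*
- *(D) $N\ge3$ and $\kappa$ are prescribed, and $G$ is diagonal.*

*If $v=0$, all operating costs are constant in time. The estimate also holds if the utility is restricted to tariffs under which prices, consumption, and net demand are positive in every period.*

*Proof:* **Step 1: a piecewise linear target.** Write $f=F_w$. By Lemma 2 with $N=1$, we may replace $w$ by a step function, with an arbitrarily small change in the front. The resource, as a function of the markup, becomes a finite sum $g_A$ of terms $c(t-s)^+$ with $c>0$ and $s\ge0$.

If $v>0$, add
$$g_B(t)=\sum_{j=1}^J\frac{v}{J\sigma^j}(\sigma^j-t)^+,\qquad 0<\sigma\le\tfrac12.$$
Then $g_B(0)=v$, and outcomes at $t>\sigma$ are unchanged. At $0<t\le\sigma$, with or without $g_B$, the profit is at most
$$t+\frac vJ\sum_{j:\,\sigma^j\ge t}\frac t{\sigma^j}\le\sigma+\frac{2v}J.$$
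Profit is nonpositive outside $(0,1)$. For small $\sigma$ and large $J$, the one-period market with resource $g=g_A+g_B$ thus has a front within $\varepsilon/2$ of $f$. We fix this market as the limit in Lemma 2. Implied constants below may depend on it.

**Step 2: demand.** In form (T), let $N=2p-1\to\infty$, choose $\kappa$ with $\kappa^N\ge\frac12$, and put $\delta=N^{-2/3}$. Take $\gamma=|D^{-1}\mathbf e_p|^2\ge1$ in (1). Then $\|m\|\ge\alpha|m|$.

In form (D), let $p=2$, $G_{pp}=1$, and $G_{ii}=M\to\infty$ for $i\ne p$. Put $\delta=M^{1/4}$.

In both forms, $(G^{-1})_{pp}=1$ and $1/N=o(\delta)$. On the ball $\|m\|\le L$, the entries of $m$ are uniformly bounded, and the Cauchy–Schwarz inequality gives
$$\delta\sum_{i\ne p}|m_i|\to0\quad\text{uniformly}. \tag{16}$$
For the vector $\lambda$ specified below, choose $b$ so that
$$d(\lambda)=\xi\Big(\mathbf e_p+\delta\sum_{i\ne p}\mathbf e_i\Big),$$
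where $\xi>0$ makes $\|a\|=1$. Since $\|a\|=\max_{\|m\|\le1}m^Td(\lambda)$, (16) gives $\xi\to1$. Hence $m^TGa=m_p+o(1)$ on the ball.

**Step 3: batteries.** Put $\chi=\tau\rho<1$ and $k_i=\kappa^{p-i}$. The $k_i$ are bounded above and bounded away from zero. Every feasible schedule satisfies $\sum_ik_i(\chi r_i^+-r_i^-)=0$. For any real $\nu$, its earnings therefore equal
$$\sum_i(\nu\chi k_i-\pi_i-\psi_{+,i})r_i^++\sum_i(\pi_i-\nu k_i-\psi_{-,i})r_i^-. \tag{17}$$
Write $E=N^{-1}\sum_{i\ne p}|m_i|$, which is $o(1)$ on the ball. All capacities $C$ are taken large enough not to bind.

Set $\lambda_p=\ell$ and $\lambda_i=\chi\ell k_i$ for $i\ne p$, where $\ell$ is a large constant. For each term $c(t-s)^+$ of $g_A$, install a battery with
$$r^{\rm d}=c,\qquad r^{\rm u}=\frac{c}{\chi\sum_{i<p}k_i}=O(1/N),\qquad \psi_{+,i}=0,\qquad\psi_{-,i}=s.$$
Take $\nu=\ell$ in (17). The coefficient of $r_p^-$ is $m_p-s$, and that of $r_i^+$ is $-m_i$ for $i\ne p$. Because $\chi<1$, all other coefficients are at most $-1$ on the ball when $\ell$ is large.

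The earnings are thus at most $c(m_p-s)^++O(E)$. They are attained up to $O(E)$ either by idling, or by charging at full rate before $p$ and discharging $c$ at $p$. This completes the fleet when $v=0$.

If $v>0$, raise $\lambda_i$ to $(\ell+1)k_i/\chi$ for $i>p$. Raise the operating costs of the preceding batteries in those periods until the corresponding coefficients in (17) are at most $-1$. Their earnings estimate is unchanged. For each term $c(s-t)^+$ of $g_B$, install a battery with
$$r^{\rm u}=c,\qquad r^{\rm d}=\frac{\chi c}{\sum_{i>p}k_i}=O(1/N),\qquad \psi_{+,p}=1-s,\qquad \psi_{-,i}=0\ \ (i>p),$$
and with all other costs large.

Take $\nu=(\ell+1)/\chi$ in (17). The coefficient of $r_p^+$ is $s-m_p$, that of $r_i^-$ is $m_i$ for $i>p$, and all others are at most $-1$. The battery can idle, or it can charge $c$ at $p$ and discharge at full rate afterwards. Its optimal earnings are therefore $c(s-m_p)^++O(E)$.

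Summing over the fleet gives $Q(\lambda+m)=g(m_p)+O(E)$. In particular $Q(\lambda)=v$. Together with Step 2, this proves (14), and Lemma 2 gives the estimate on $F$.

**Step 4: positivity.** Restricting the tariffs cannot raise the front. It remains to check the tariffs $m'$ in (15), for which $0<t<1$. Their prices are positive because $\ell$ is large. Consumption is $d(\lambda)-(1-h)t\mathbf e_p$, which is eventually positive.

The entries of $G^{-1}\mathbf e_p$ have bounded absolute sum. In form (T), this holds because the row and column sums of the nonnegative matrix $D^{-1}$ are at most $1/\alpha$. Thus $E=O(1/N)$ at $m'$. An optimal schedule uses a total of $O(E)$ of the actions whose coefficients are at most $-1$. All off-peak battery flows are therefore $O(1/N)=o(\delta)$, so off-peak net demand is positive.

By (16), the off-peak periods contribute $o(1)$ to a profit that is bounded away from zero. Since $m'_p>0$, net demand at the peak is positive as well. ∎

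### C. Analysis of the Worst-Case Loss

**Theorem 4 (Worst-case loss from storage).** *In any market, let $P=\min\{\Pi,\frac14\}$ and $0<\Delta\le P$. Then*
$$V_0(\Delta)-V(\Delta)\ \le\ \Delta\ln\frac{T(P,\Delta)}{t_0}\ \le\ V_0(\Delta)\,(1-\eta)\ln\frac1{1-\eta}\ \le\ \frac{V_0(\Delta)}e. \tag{18}$$

*Conversely, fix $0<\Delta<P\le\frac14$ and any $v\ge0$. There are battery markets of either form in Theorem 3, with wholesale value $v$, whose maximum profit tends to $P$ and whose loss tends to the first bound in (18). Consequently, over battery markets,*
$$\inf\frac{V(\Delta)}{V_0(\Delta)}=1-\frac1e,\qquad \inf\frac{V(\Delta)}{V_c(\Delta)}=0.$$

*Proof:* Put $t_1=T(P,\Delta)\ge t_0$. Let $t_2\hat m$ maximize profit, with $t_2>0$ and $\|\hat m\|=1$. By (7), for $0\le s\le t_2$,
$$n(s)+s\ge n(t_2)+t_2\ge2\sqrt\Pi\ge2\sqrt P.$$
Hence $R(s\hat m)\ge s(2\sqrt P-s)$ on that interval. The least $t\in(0,t_2]$ with $R(t\hat m)\ge\Delta$ therefore satisfies $t\le t_1$.

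If $t\le t_0$, then (7) gives $V(\Delta)\ge\phi(t)\ge V_0(\Delta)$. Otherwise we use $n(s)<\Delta/s$ for $0<s<t$ to obtain
$$V(\Delta)\ge\phi(t_0)-\int_{t_0}^tn(s)\,ds\ge V_0(\Delta)-\Delta\ln\frac{t_1}{t_0}.$$
The second inequality in (18) follows from $t_1\le\sqrt\Delta$ and (4). The third is $x\ln(1/x)\le1/e$.

For the converse, take $0<\Delta'<\Delta$, and put $t_0'=T(\frac14,\Delta')$ and $t_1'=T(P,\Delta')$. Define
$$w(s)=\begin{cases}0,&s\le t_0',\\ 1-s-\Delta'/s,&t_0'\le s\le t_1',\\ 1-2\sqrt P,&s\ge t_1'.\end{cases}$$
This function is continuous, and it is nondecreasing because $t_1'\le\sqrt{\Delta'}$. The canonical market has maximum profit $P$. Its profit is at most $\Delta'$ up to $t_1'$, and equals $\Delta'$ on $[t_0',t_1']$. Since $U$ is decreasing where profit is positive, $F_w(u_1)=\Delta'$ at
$$u_1=U(t_1')=V_0(\Delta')-\Delta'\ln(t_1'/t_0').$$

Apply Theorem 3 with $\varepsilon<\min\{\Delta-\Delta',P-\Delta\}$. The resulting battery market has $|\Pi-P|\le\varepsilon$, $\Pi>\Delta$, and $F(u_1)<\Delta$. Thus $V(\Delta)<u_1$. Letting $\Delta'\uparrow\Delta$ approaches the first bound in (18).

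Letting $P\downarrow\Delta$ approaches the second bound, and choosing $1-\eta=1/e$ gives the third. Finally, these examples have $V(\Delta)<\frac12$ for every $v$, whereas (6) tends to infinity with $v$. ∎

The largest relative loss occurs at $\Delta=e/(e+1)^2$, about 79% of the original maximum profit. Per unit of regulated profit, the worst loss is $\eta/2\le\frac12$ for renewables. For storage it is $\frac12\ln\frac1{1-\eta}$, which is unbounded as $\Delta\downarrow0$.

Theorem 4(1) of [1] shows that consumers gain $v$ when the utility earns zero profit. Theorem 4 shows that no part of this gain can be guaranteed at any fixed $\Delta\in(0,\frac14)$.

### D. The Small-Storage Condition

By Theorem 1, the new front falls below the old one somewhere if and only if maximum profit falls. Theorem 4(2) of [1] asserts that maximum profit falls for sufficiently small storage whenever $Q(\tilde\pi)>3Q(\lambda)$.

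The proof there bounds the wholesale *cost* of a schedule by $Q(\lambda)$, which bounds only its wholesale *gain*. A battery that starts empty cannot in general reverse a schedule, so the two can differ. The following example uses the efficiencies and the insulation parameter of the simulations in [1]. We do not normalize $\|a\|$ in it.

**Theorem 5 (No constant suffices).** *Let $N=24$, $\alpha=\frac12$, $\kappa=\tau=\rho=0.95$, and $\psi_\pm=0$. For every $K$ there are thermostatic demand and positive wholesale prices such that, for every battery with positive capacity and rate limits, $Q(\tilde\pi)>KQ(\lambda)$ and decentralized integration strictly raises maximum profit.*

*Proof:* Put $\omega=\kappa\tau\rho=0.857375$, and take $0<\varepsilon<0.01$. Let all entries of $a$ and $\pi^{\rm o}$ equal $1$, except
$$a_2=\frac{1-\varepsilon}\omega,\qquad a_4=\frac65,\qquad \pi_2^{\rm o}=\frac{1+\varepsilon}\omega,\qquad\pi_4^{\rm o}=\frac{1-\varepsilon}\omega.$$
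Set $\lambda=\pi^{\rm o}-a/2$, $\tilde\pi=\pi^{\rm o}+a/2$, $G=DD^T$, and $b=G\tilde\pi$. Then $\pi^{\rm o}$ maximizes profit without storage. The matrix $G$ has diagonal $(1,\frac54,\dots,\frac54)$ and adjacent entries $-\frac12$. Since $1\le a_i\le\frac65$, the demand $d(\pi^{\rm o})=Ga/2$ is positive.

Every schedule decomposes into trades that buy one unit in an hour $i$ and sell $\tau\rho\kappa^{j-i}$ units in an hour $j\ge i$. Let $c>0$ be the largest feasible purchase for a trade between consecutive hours.

At $\pi^{\rm o}$, all prices are at least $1$, and $\omega\pi_4^{\rm o}<1$. The trade $1\to2$ earns $\varepsilon$ per unit, and all other trades lose money.

At $\lambda$, all prices are at least $\frac12$, with equality outside hours 2 and 4, and $\omega\lambda_4<\frac12$. Again only $1\to2$ is profitable, now earning $3\varepsilon/2$ per unit.

At $\tilde\pi$, the trade $3\to4$ earns $0.014425-\varepsilon$ per unit. Hence
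$$\frac{Q(\tilde\pi)}{Q(\lambda)}\ge\frac{0.014425-\varepsilon}{3\varepsilon/2},$$
which exceeds $K$ for small $\varepsilon$.

If the utility keeps the price $\pi^{\rm o}$, the unique optimal injection is $c(\omega\mathbf e_2-\mathbf e_1)$. Its profit rises by $c(a_1-\omega a_2)/2=c\varepsilon/2>0$. ∎

## VI. Conclusion

We have determined the consumer losses that decentralized integration can cause under linear demand and linear net-metered prices. The loss fronts are exactly the curves described by (12), and battery fleets approximate all of them. While the regulated profit remains attainable, the worst loss is $1/e$ of consumer surplus for storage and $1/4$ for renewables. Consumer-owned renewables always deliver at least two thirds of the surplus available under utility ownership. Storage with hour-dependent operating costs has no such guarantee.

These are worst-case results. The extremal markets have a sharp demand peak and carefully placed operating costs. For thermostatic loads, sharpness was proved only as the number of periods grows, and the constant for a fixed horizon and fixed insulation may be smaller. We have also not characterized the part of the front that lies above the front without integration.
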